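# The Price of Consistency in Bidirectional Language Modelling: An Exact Trade-off under One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional distributions of a masked language model need not come from any joint distribution. Consistency can be enforced by design, but it has been unclear how much predictive quality this costs. In this work, we determine the cost for polynomial-size models of efficiently samplable sources over a fixed alphabet, measured asymptotically by the joint log-loss on the masked letters. We give an explicit function, depending on the alphabet size and the masking rate, that maps the loss of an arbitrary masked model to a loss that an efficiently scorable consistent model can always achieve. If one-way functions exist, this function is exactly optimal. In particular, with a single masked letter, there is then a source on which a unidirectional model has perplexity tending to one, while every efficient consistent bidirectional model is asymptotically no better than uniform guessing. The assumption is necessary: without one-way functions, efficient scores attain the optimal loss along infinitely many lengths. Finally, at a positive masking rate, finite-state models can be made consistent with polynomially many states for any fixed increase in loss.

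## 1 Introduction

Masked language models such as BERT (Devlin et al., 2019) and T5 (Raffel et al., 2020) predict hidden parts of a text from the context on both sides. Nothing in their training makes the different predictions agree. In general, there is no joint distribution whose conditionals they are, and trained models violate this *consistency* requirement by a measurable margin (Young et al., 2024; Sana et al., 2026).

Two remedies have been proposed. One derives a joint distribution from a trained model (Wang and Cho, 2019; Goyal et al., 2022; Torroba Hennigen and Kim, 2023). The other restricts attention to models that are consistent by construction, such as the rational and latent language models of Shopov and Gerdjikov (2024). Both raise the same question: *can a consistent model always predict as well as an inconsistent one of comparable size?* It is natural to expect so, since the true conditionals of any source are consistent and optimal.

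In this work, we answer the question for polynomial-size models of efficiently samplable sources, with quality measured by the joint log-loss on the masked letters. We show that a tempered pseudo-likelihood score yields a consistent model whose loss is bounded by an explicit function of the original loss. We then prove that this bound is exact if one-way functions exist, and that otherwise consistency is free at infinitely many lengths.

The lower bound covers every model whose probabilities are efficiently computable up to a constant factor. It therefore applies to unidirectional models, energy-based models and latent language models with efficient encoders. It is also large. Assuming one-way functions, for 30,000 letters and a masking rate of 15%, there are sources on which an inconsistent model has masked perplexity arbitrarily close to 1, whereas every efficient consistent model has masked perplexity above 4,000 on all sufficiently long words.

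By contrast, at positive masking rates, the cost for finite-state models can be made arbitrarily small with polynomially many states. Thus, it cannot be detected by the automata-theoretic methods through which consistent bidirectional models were introduced.

## 2 Masked Models

We fix the alphabet $\Sigma=\mathbb Z_q$, where $q\ge2$, and write $\alpha_i$ and $\alpha_{<i}$ for the letters and prefixes of a word $\alpha$. Masked predictions carry no information about lengths, so we work with words of length $n$ and let $n$ grow. Logarithms are natural unless a base is given, and $H$ denotes entropy.

### 2.1 Masks and Losses

We fix a rational *masking rate* $p\in[0,1)$. If $p>0$, the random *mask* $M\subseteq\{1,\dots,n\}$ contains every position independently with probability $p$. If $p=0$, it consists of one uniformly random position. We put $r:=\mathbb E|M|$. We write $\alpha_{\setminus M}$ for the letters of $\alpha$ outside $M$, and $[\alpha]_M$ for the set of words that agree with $\alpha$ outside $M$.

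**Definition 2.1.** A *masked model* $\phi$ assigns to every possible mask $M$ a function $\phi_M\colon\Sigma^n\to(0,1]$ that sums to one on each set $[\alpha]_M$. Its *losses* on a word $\alpha$ and on a random word $X$ are
$$\ell_\phi(\alpha):=-\tfrac1r\,\mathbb E\log\phi_M(\alpha),\qquad \mathcal L_\phi(X):=\mathbb E\,\ell_\phi(X).$$
Its *masked perplexity* is $\exp\mathcal L_\phi(X)$.

For $p=0$, these are the positive confix factorisations of Shopov and Gerdjikov (2024). For $p>0$, the masked letters are predicted jointly. Uniform guessing has loss $\log q$, and every masked model satisfies
$$\mathcal L_\phi(X)\ge\mathcal L^*(X):=\tfrac1r H(X\mid X_{\setminus M},M).\tag{1}$$

We call $\phi$ *unidirectional* if $\phi_M(\alpha)=\prod_{i\in M}\psi_{\alpha_{<i}}(\alpha_i)$ for some positive next-letter distributions $\psi$. Its loss is then the usual cross-entropy per letter of $\psi$. Note that such a masked model is typically inconsistent, because it ignores the evidence to the right of a masked letter.

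### 2.2 Consistency

**Definition 2.2.** A *scorer* is a function $W\colon\Sigma^n\to(0,\infty)$, extended additively to sets. It induces the masked model
$$W_M(\alpha):=\frac{W(\alpha)}{W([\alpha]_M)},$$
whose losses we denote by $\ell_W$ and $\mathcal L_W$. A masked model is *consistent* if it is induced by a scorer.

A family of masked models or scorers, indexed by $n$, is *efficient* if its values are computed, as fractions of binary integers, by circuits of size polynomial in $n$. The logarithms of these values are then polynomially bounded.

If $\phi$ is efficient and consistent, then it is induced by an efficient scorer, namely (Besag, 1974)
$$W(\alpha):=\prod_{i=1}^n\frac{\phi_{\{i\}}(\alpha_{\le i}0^{n-i})}{\phi_{\{i\}}(\alpha_{<i}0^{n-i+1})}.\tag{2}$$
Thus, a lower bound for efficient scorers covers all efficient consistent masked models. It also covers the exact conditionals of every efficiently scorable language model, even if they are intractable.[^1]

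[^1]: Zero probabilities do not help, if the loss on a word of probability zero is counted as infinite. Adding a sufficiently small constant $2^{-\mathrm{poly}(n)}$ to all values increases the remaining losses by $o(1)$ at most.

### 2.3 The Price of Consistency

A *source* is a family of random words $X\in\Sigma^n$ that can be sampled in polynomial time. A *one-way function* is a polynomial-time function that polynomial-size circuits invert on a random input only with negligible probability.

**Definition 2.3.** For $u>0$, the *price of consistency* $F_p(u)$ is the infimum of all $v$ with the following property. Whenever a source $X$ has an efficient masked model with $\limsup_n\mathcal L_\phi(X)<u$, it has an efficient scorer with $\liminf_n\mathcal L_W(X)\le v$.

To state the main result, we define
$$h(\delta):=\delta\log\frac{q-1}{\delta}+(1-\delta)\log\frac1{1-\delta},\qquad
\kappa_p(\theta):=\max_{0\le\delta\le1-1/q}\big(h(\delta)-\theta\,h(p\delta)\big).$$

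**Theorem 2.1.** *Let $p\in[0,1)$ be rational and $u>0$. If one-way functions exist, then*
$$F_p(u)=\min_{0\le\theta\le1}\big(\theta u+\kappa_p(\theta)\big).$$
*Otherwise, $F_p(u)=\min(u,\log q)$.*

Hence, under one-way functions, the largest additive cost of consistency is $\kappa_p(1)$. For a single mask, it is $\log q$, the entire range between perfect prediction and guessing. We develop the ingredients of Theorem 2.1 in Sections 4–6 and combine them in Appendix E.2.

## 3 Unrestricted and Finite-State Models

In this section, we consider two settings in which consistency is essentially free. The first is an instance of de Finetti's principle that incoherent forecasts are dominated by coherent ones (see Appendix B.1 for a proof).

**Proposition 3.1.** *For every masked model $\phi$ and $\eta>0$, there is a scorer $W$, not necessarily efficient, with $\ell_W(\alpha)\le\ell_\phi(\alpha)+\eta$ for all $\alpha\in\Sigma^n$.*

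Next, we consider masked models that are computed in the manner of a bimachine.

**Definition 3.1.** A masked model has $N$ *states* if, for words of all lengths,
$$\phi_M(\alpha)=\prod_{i\in M}\psi_{l_i,l'_i}(\alpha_i).$$
Here, the $\psi_{l,l'}$ are positive distributions over $\Sigma$, and $l_i$ and $l'_i$ are states of two deterministic automata with at most $N$ states each. The first reads the letters and mask bits before position $i$. The second reads the positions after $i$ from right to left, with masked letters replaced by a blank.

Following Shopov and Gerdjikov (2024), we call a language model *sequential* if it is realised by a deterministic left-to-right transducer.

**Theorem 3.1.** *Let $p>0$ and $\varepsilon>0$. For every masked model $\phi$ with $N$ states, there is a positive sequential language model $\mathbb P$ with at most $q\,(eN^2)^{(\log q)/(p\varepsilon)}$ states whose conditionals satisfy*
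$$\ell_{\mathbb P}(\alpha)\le\ell_\phi(\alpha)+\varepsilon+O(1/|\alpha|)\quad\text{for all non-empty }\alpha\in\Sigma^*.$$

Intuitively, only $2\log N$ nats of context enter a block of letters. Hence, Proposition 3.1 can be applied separately to blocks of logarithmic length (see Appendix B.2).

## 4 Pseudo-Likelihood Scorers

In this section, we turn an arbitrary masked model into a consistent one by scoring each word with its own loss. This is a tempered, multi-mask form of the pseudo-log-likelihood score of Salazar et al. (2020) and Goyal et al. (2022).

**Theorem 4.1.** *Let $p>0$, $\theta\in[0,1]$ and $\phi$ be a masked model. Then, the scorer $W(\alpha):=\exp(-\theta r\,\ell_\phi(\alpha))$ satisfies*
$$\ell_W(\alpha)\le\theta\,\ell_\phi(\alpha)+\kappa_p(\theta)\quad\text{for all }\alpha\in\Sigma^n.$$
*If $\phi$ is efficient, then an efficient scorer satisfies the same bound up to an additive $2/r$.*

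The scorer can fail only if $[\alpha]_M$ typically contains many words that $\phi$ predicts well. However, these words are also evaluated under fresh masks, and $\phi$ must pay for their diversity there. The constant $\kappa_p(\theta)$ measures how much diversity can escape this payment (see Appendix C for a proof).

## 5 Limitations of Consistent Models

In this section, we show that, if one-way functions exist, no efficient scorer has a better guarantee.

### 5.1 Motivating Example

We use the Gibbs variational inequality. For a random word $Y$ with values in a set $S$,
$$\log W(S)\ge H(Y)+\mathbb E\log W(Y),\tag{3}$$
with equality if the distribution of $Y$ is proportional to $W$ on $S$.

Suppose that we can rewrite the masked letters of $X$ with much fresh randomness and obtain a word $Y$ that is computationally indistinguishable from $X$. An efficient scorer gives $X$ and $Y$ almost the same expected log-score. By (3), its loss is then at least the entropy of the rewriting.

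To obtain such a source, we apply $m+1$ pseudorandom rounds of noise to a random word. A short header stores the seeds of the first $m$ rounds. The result is predictable from the header, except for the last round, which looks like true noise.

Now, we apply one round of true noise inside the mask. We also rewrite the header so that it drops the oldest seed and reveals the hidden one. Once again, the word has $m$ visible rounds followed by one unexplained round. It has gained entropy, yet it looks the same as before.

An inconsistent model simply predicts from the header that it is given. A consistent one must also account for the completions in which the header has advanced.

### 5.2 Positive Masking Rates

The noise in the example may be correlated within short blocks.

**Definition 5.1.** Let $p>0$. A *kernel* $K$ of length $k$ assigns to every $A\subseteq\{1,\dots,k\}$ a distribution $K_A$ over the words of $\Sigma^k$ that are zero outside $A$. For independent masks $A,A'$ and $E\sim K_A$, we define
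$$u(K):=\frac{H(E\mid E_{\setminus A'},A')}{pk},\qquad v(K):=\frac{H(E\mid A)}{pk}.$$

Thus, $v(K)$ is the entropy that the noise creates inside its own mask, and $u(K)$ is the cost of predicting the noise under a fresh mask.

**Theorem 5.1.** *Assume that one-way functions exist and $p>0$. For every kernel $K$ and $\varepsilon>0$, there are a source $X$ and a polynomial-time masked model $\phi$ such that, for every efficient scorer $W$,*
$$\limsup_n\mathcal L_\phi(X)\le u(K)+\varepsilon\quad\text{and}\quad\liminf_n\mathcal L_W(X)\ge v(K)-\varepsilon.$$
*If $K$ has length one, then $\phi$ is unidirectional.*

For a proof, see Appendices D.1 and D.2. Two families of kernels suffice to match Theorem 4.1 (see Appendix D.3).

**Proposition 5.1.** *Let $p>0$, $0\le\delta\le1-1/q$ and $\varepsilon>0$. Then,*

*(i) there is a kernel of length one with $u(K)=h(p\delta)$ and $v(K)=h(\delta)$;*

*(ii) there is a kernel with $u(K)\le\varepsilon$ and $v(K)\ge h(\delta)-h(p\delta)-\varepsilon$.*

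Intuitively, (i) says that consistency can multiply the error rate of a unidirectional model by $1/p$. By (ii), the full cost $\kappa_p(1)$ can arise even when the inconsistent model is almost perfect.

For example, let $q=30{,}000$, $p=0.15$ and $\delta=1-1/q$, so that $h(p\delta)<1.97$ and $h(\delta)-h(p\delta)>8.33$. Part (ii) gives the numbers in Section 1. Part (i) gives a unidirectional model with perplexity below 7.2 on a source where efficient scorers are arbitrarily close to guessing.

### 5.3 Single Masks

When one letter is masked, the header can no longer be advanced in one step. Nevertheless, it can be advanced gradually, at a negligible cost (see Appendix D.4).

**Theorem 5.2.** *Assume that one-way functions exist and $p=0$. Then, there is a source on which a polynomial-time unidirectional model has loss $o(1)$, while every efficient scorer has loss at least $\log q-o(1)$.*

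Therefore, obliging an efficient model to use the right context consistently can cancel everything that it gains from the left context.

### 5.4 Normalised Models

For $p>0$, the conditionals of an efficient scorer may be intractable. If they too must be efficient, then the guarantee of Theorem 4.1 is lost (see Appendix D.5).

**Theorem 5.3.** *Assume that one-way functions exist. For every masking rate, there is a source on which a polynomial-time unidirectional model has loss $o(1)$, while every efficient consistent masked model has loss at least $\log q-o(1)$.*

## 6 Necessity of One-Way Functions

Finally, we show that the assumption in Theorems 5.1 and 5.2 cannot be avoided.

**Theorem 6.1.** *If one-way functions do not exist, then every source $X$ has an efficient scorer $W$ with*
$$\liminf_n\big(\mathcal L_W(X)-\mathcal L^*(X)\big)=0.$$

The scorer estimates the probabilities of the source by hashing. It is essential that it does not overestimate, since one rare word with an inflated score can dominate a conditional (see Appendix E.1 for a proof).

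## 7 Conclusion

We determined the worst-case log-loss cost of consistency for efficient models of samplable sources. It is given by an explicit formula if one-way functions exist, and it vanishes at infinitely many lengths otherwise. In the former case and at positive masking rates, the tempered pseudo-likelihood score is optimal among all efficient scorers in the worst case. As a result, under this assumption, no efficiently scorable class of consistent models can match inconsistent masked models on all sources.

## Limitations

Our results concern the expected joint log-loss. They do not bound accuracy or, for $p>0$, the sum of the marginal losses of the masked letters. In particular, they allow the loss of a consistent model to come from rare but very confident errors.

The hard sources are artificial and the bounds are asymptotic, so we make no claim about natural language. The scorer of Theorem 4.1 need not admit efficient sampling. Theorem 6.1 gives non-uniform scorers at infinitely many lengths, and does not make their conditionals efficient for $p>0$.

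## A Related Work

The compatibility of conditional distributions is a classical topic in statistics (Besag, 1974; Arnold and Press, 1989; Heckerman et al., 2000). Arnold and Gokhale (1998) fit a nearly compatible joint distribution by working with the full probability table. Torroba Hennigen and Kim (2023) apply their method to pairs of masked tokens. They observe that the result occasionally predicts better than the original model, and ask whether encouraging compatibility would improve language modelling. Proposition 3.1 and Theorem 2.1 give the information-theoretic and the worst-case computational sides of this question.

Wang and Cho (2019), Salazar et al. (2020) and Goyal et al. (2022) use masked predictions as scores, and Theorem 4.1 analyses a version of their construction. Li et al. (2024) and Cai and Shi (2026) study the statistical properties of joint masked losses. None of these works compares inconsistent models with all efficient consistent ones.

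Shopov and Gerdjikov (2024) compare classes of consistent models with each other. So do Lin et al. (2021), who show that efficient scores need not have efficient next-letter conditionals. Pachet and Roy (2026) study the hardness of conditioning unidirectional models. Theorem 5.3 for $p>0$ is close in spirit to these last two results, as it exploits the cost of normalisation. Theorems 5.1 and 5.2 hold even if normalisation is free.

Several of our tools are known. Dominance theorems like Proposition 3.1 appear in Predd et al. (2009) and, for conditional probabilities, in Gilio and Sanfilippo (2011). Proposition 5.1(ii) uses random binning (Slepian and Wolf, 1973; Yassaee et al., 2014). Theorem 6.1 adapts the hashing technique of Impagliazzo and Luby (1989) and Impagliazzo and Levin (1990).

## B Unrestricted and Finite-State Models

### B.1 Domination by a Consistent Model

*Proof of Proposition 3.1.* Let $C$ be the set of vectors, indexed by $\Sigma^n$, that are coordinatewise at least $\ell_W$ for some scorer $W$. Since $\ell_W(\alpha)$ is a convex function of $\log W$, the set $C$ is convex.

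Suppose that $\ell_\phi+\eta\notin C$. Then, there is a vector $\mu\ne0$ with $\langle\mu,c\rangle\ge\langle\mu,\ell_\phi+\eta\rangle$ for all $c\in C$. As $C$ is upward closed, $\mu$ is non-negative, so we may assume that it is the distribution of a random word $X$. Thus, $\mathcal L_W(X)\ge\mathcal L_\phi(X)+\eta$ for all $W$. However, for $W:=\mu+\tau$ and $\tau\to0^+$, the left-hand side tends to $\mathcal L^*(X)$. This contradicts (1). ∎

### B.2 Finite-State Models

*Proof of Theorem 3.1.* Let $k:=\lceil(1+2\log N)/(p\varepsilon)\rceil$. For each pair of states, starting the two automata from these states defines a masked model on $\Sigma^k$. Let $\chi$ be the average of these at most $N^2$ models. By Proposition 3.1, there is a positive distribution $V$ over $\Sigma^k$ with $\ell_V\le\ell_\chi+1/(pk)$.

Let $\mathbb P$ generate consecutive blocks of $k$ letters independently from $V$, stopping with probability $1/2$ before each letter. It suffices to remember the current incomplete block, so $\mathbb P$ is sequential with at most $q^k$ states. This is within the stated bound.

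Now, cut $\alpha$ into blocks. For every mask, the factors of $\phi_M(\alpha)$ that belong to a complete block have product at most $N^2$ times the value of $\chi$ on that block. The conditionals of $\mathbb P$ factorise over the blocks. Hence, in expectation over the mask, each complete block contributes at most $1+2\log N$ more to $r\ell_{\mathbb P}(\alpha)$ than to $r\ell_\phi(\alpha)$. The incomplete block contributes $O(1)$. Dividing by $r=p|\alpha|$ completes the proof. ∎

## C Pseudo-Likelihood Scorers

*Proof of Theorem 4.1.* Fix $\alpha$. Draw a mask $M$, and then draw $Y$ from $W_M$ on $[\alpha]_M$. The equality case of (3) gives
$$r\ell_W(\alpha)=\theta r\ell_\phi(\alpha)+H(Y\mid M)-\theta r\mathcal L_\phi(Y).\tag{4}$$

Let $M'$ be an independent mask. By (1) and the subadditivity of entropy,
$$r\mathcal L_\phi(Y)\ge H(Y)-H(Y_{\setminus M'}\mid M')\ge H(Y)-(1-p)\sum_iH(Y_i).$$
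Let $M_i$ be the indicator of $i\in M$. These indicators are independent, so mutual information satisfies $I(Y;M)\ge\sum_iI(Y_i;M_i)$. Substituting $H(Y)=H(Y\mid M)+I(Y;M)$, we obtain
$$r\mathcal L_\phi(Y)\ge H(Y\mid M)+\sum_i\big(pH(Y_i)-H(Y_i\mid M_i)\big).$$
Since $\theta\le1$ and $H(Y\mid M)\le\sum_iH(Y_i\mid M_i)$, it follows that
$$H(Y\mid M)-\theta r\mathcal L_\phi(Y)\le\sum_i\big(H(Y_i\mid M_i)-\theta pH(Y_i)\big).\tag{5}$$

Fix $i$, and put
$$\delta:=\Pr[Y_i\ne\alpha_i\mid i\in M],\qquad c:=\log(q-1)-H(Y_i\mid Y_i\ne\alpha_i)\ge0.$$
As $Y_i=\alpha_i$ whenever $i\notin M$, we have $H(Y_i\mid M_i)=p(h(\delta)-\delta c)$ and $H(Y_i)=h(p\delta)-p\delta c$. Thus, the $i$-th term on the right of (5) equals
$$p\big(h(\delta)-\theta h(p\delta)\big)-p\delta c(1-\theta p)\le p\big(h(\delta)-\theta h(p\delta)\big).$$
For $\delta\ge1-1/q$, concavity gives $h'(\delta)\le\min(0,h'(p\delta))\le\theta p\,h'(p\delta)$, so the last expression is non-increasing in this range. Therefore, it is at most $p\kappa_p(\theta)$ for all $\delta$. Together with (4), (5) and $r=pn$, this proves the inequality.

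Finally, let $\phi$ be efficient. By Hoeffding's inequality and a union bound over $\Sigma^n$, there is a list of polynomially many masks on which the average of $\log\phi_M(\alpha)$ is within $1/2$ of its expectation for every $\alpha$. Using this list and rounding, we obtain an efficient scorer whose logarithm is within $1$ of $\log W$ everywhere. This changes the loss by at most $2/r$. ∎

## D Limitations of Consistent Models

### D.1 Pseudorandom Scripts

Throughout this appendix, we assume that one-way functions exist. By Håstad et al. (1999), there are then polynomial-time generators of any polynomial stretch whose outputs are *indistinguishable* from uniform. That is, polynomial-size circuits tell them apart with advantage $n^{-\omega(1)}$, which we call negligible. We ignore the exponentially small errors of sampling rational probabilities from random bits, as all losses involved are polynomially bounded.

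Let $m:=\lfloor n^{1/6}\rfloor$. We split a word into a *header* followed by a *body* of length $b$. The header consists of $m^2$ *cells* of $m^3$ letters each, so $b=(1-o(1))n$. When we need $b$ to be divisible by a constant, we enlarge the last cell by a bounded number of letters.

The *value* of a cell is the sum of its letters in $\mathbb Z_q$. For seeds $s_1,\dots,s_m\in\{0,1\}^m$, let $\mathrm{Enc}(s_1,\dots,s_m)$ be a uniformly random header whose cell values spell the seeds. We decode an arbitrary header by reading non-zero values as $1$. Note that adding a constant to one letter of a uniform cell with a given value yields a uniform cell with the new value, provided that the position is chosen independently of the letters.

**Definition D.1.** A *script* is a random map $\sigma\colon\Sigma^b\to\Sigma^b$ that can be sampled and evaluated in polynomial time, such that $\sigma(U)$ is uniform for an independent uniform $U\in\Sigma^b$. We write $\sigma_s$ for the map sampled with the pseudorandom bits generated from the seed $s$.

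Let $s_1,\dots,s_{m+1}$, $U$ and $\sigma$ be independent, with uniform seeds. Writing composition as juxtaposition, we define
$$\begin{aligned}
X&:=\mathrm{Enc}(s_1,\dots,s_m)\cdot\sigma_{s_{m+1}}\sigma_{s_m}\cdots\sigma_{s_1}(U),\\
Y&:=\mathrm{Enc}(s_2,\dots,s_{m+1})\cdot\sigma\,\sigma_{s_{m+1}}\cdots\sigma_{s_1}(U),\\
Z&:=\mathrm{Enc}(s_1,\dots,s_m)\cdot\sigma\,\sigma_{s_m}\cdots\sigma_{s_1}(U).
\end{aligned}$$
The *centre* of a word $\alpha$ is $z(\alpha):=\sigma_{s_m}\cdots\sigma_{s_1}(0^b)$, where the seeds are decoded from the header of $\alpha$.

**Proposition D.1.** *For every efficient positive function $W$, the expectations of $\log W(X)$, $\log W(Y)$ and $\log W(Z)$ differ negligibly.*

*Proof.* The seed $s_{m+1}$ enters $X$ only through $\sigma_{s_{m+1}}$. Replacing this map with a truly random script gives $Z$.

Similarly, $s_1$ enters $Y$ only through $\sigma_{s_1}(U)$. With a truly random script in its place, this word is uniform and independent of everything else. After renumbering the seeds, we again obtain the distribution of $Z$.

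Thus, $X$, $Y$ and $Z$ are indistinguishable. Every test $\log W(\alpha)>t$ has a polynomial-size circuit, since it amounts to a comparison with one of the values of $W$. Integrating over the polynomial range of $t$ proves the claim. ∎

### D.2 From Kernels to Sources

*Proof of Theorem 5.1.* Let $K$ have length $k$. The functions $u$ and $v$ are continuous. At the cost of $\varepsilon$, we may therefore assume that $K$ has rational probabilities and that $K_{\{1,\dots,k\}}$ is positive. Then, the distribution $\nu$ of $E$ is positive. Hence, it is a mixture of the uniform distribution, with some rational weight $c\in(0,1)$, and a distribution $\nu'$.

We cut the body into blocks of length $k$ and let the script act on them independently. With probability $c$, it overwrites a block with a uniform word. Otherwise, it adds a word drawn from $\nu'$. On any fixed input, the effect is to add independent samples from $\nu$ to the blocks. The source is the word $X$ of Appendix D.1.

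*The masked model.* Let $\alpha^{(j)}$ be the $j$-th block of the body, $A_j$ the part of $M$ in this block, and $M_0$ the part of $M$ in the header. We define
$$\phi_M(\alpha):=q^{-|M_0|}\prod_j\nu_{A_j}\big(\alpha^{(j)}-z(\alpha)^{(j)}\big),$$
where $\nu_A(e):=\nu(e)/\nu([e]_A)$. For each completion of the header, the product sums to one over the completions of the body. Thus, $\phi$ is a polynomial-time masked model. It is unidirectional if $k=1$.

We first evaluate $\phi$ on $Z$. By pseudorandomness, each $\sigma_{s_i}$ overwrites block $j$ with probability at least $c/2$ for large $n$. Except with probability $(1-c/2)^m$, one of $\sigma_{s_1},\dots,\sigma_{s_m}$ does so. In that case, $\sigma_{s_m}\cdots\sigma_{s_1}(U)$ agrees with the centre on block $j$. Then, $Z^{(j)}-z(Z)^{(j)}$ has distribution $\nu$, and the block contributes $pk\,u(K)$ to $r\mathcal L_\phi(Z)$.

In the exceptional case, the block contributes $O(1)$, because $\nu$ is positive. The header contributes $o(n)$. Therefore, $\mathcal L_\phi(Z)\to u(K)$. Applying Proposition D.1 to $\phi_M$, for the worst mask $M$ at each length, gives $\mathcal L_\phi(X)\to u(K)$.

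*The lower bound.* Given $X$, the seeds and an independent mask $M$, we construct $Y'\in[X]_M$ as follows. To each block $j$, we add an independent sample from $K_{A_j}$. In each cell that $M$ meets, we change the first masked letter so that the cell takes its value in $\mathrm{Enc}(s_2,\dots,s_{m+1})$.

Conditionally on $X$, the seeds and $M$, the entropy of $Y'$ is $\sum_jH(K_{A_j})$, whose expectation is $pb\,v(K)$. By (3),
$$pn\,\mathcal L_W(X)\ge pb\,v(K)+\mathbb E\log W(Y')-\mathbb E\log W(X).$$

The mask meets every cell except with probability at most $m^2(1-p)^{m^3}$, which is negligible. This event depends only on $M_0$, and conditionally on it, $Y'$ has the distribution of $Y$. By Proposition D.1, the difference of the two expectations is negligible. Since $b/n\to1$, we conclude that $\liminf_n\mathcal L_W(X)\ge v(K)$. ∎

### D.3 Extremal Kernels

Placing kernels side by side, with independent noise, gives a kernel whose values of $u$ and $v$ are the length-weighted averages of the original values. We call this operation *juxtaposition*.

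We use two standard facts about random binning (Slepian and Wolf, 1973; Yassaee et al., 2014). Let $(E_i,V_i)_{i\le k}$ be independent copies of a pair of finite random variables. Let $g$ be a uniformly random function from the values of $E=(E_i)_i$ to a set of size $\lceil e^{Rk}\rceil$. Then, on average over $g$ and as $k\to\infty$:

- (a) if $R>H(E_1\mid V_1)$, then $E$ can be recovered from $(g(E),V)$ with error probability $o(1)$;
- (b) if $R<H(E_1\mid V_1)$, then $(g(E),V)$ is within total variation distance $o(1)$ of $(G,V)$, where $G$ is uniform and independent of $V$.

*Proof of Proposition 5.1.* (i) In a masked position, let $E$ be zero with probability $1-\delta$ and a uniform non-zero letter otherwise. Then, $v(K)=h(\delta)$ and $u(K)=H(E)=h(p\delta)$.

(ii) For $\delta=0$, the kernel from (i) suffices. Otherwise, choose $t$ with
$$h(p\delta)<t<\min\big(h(\delta),\,h(p\delta)+\varepsilon/2\big).$$
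Let $(A,E)$ come from $k$ juxtaposed copies of the kernel from (i), and let $A'$ be an independent mask. We take $R:=pt$ and apply (a) to $V=(A',E_{\setminus A'})$ and (b) to $V=A$. The conditional entropies per letter are $p\,h(p\delta)$ and $p\,h(\delta)$, respectively. Hence, we can fix functions $g$ for which both errors are $o(1)$.

For each bin $j$, let $K^j_A$ be the distribution of $E$ given $A$ and $g(E)=j$, or the point mass at zero if this is undefined. Let $G$ be a uniform bin, independent of $A$, and let $\tilde E\sim K^G_A$. By (b), the triples $(A,G,\tilde E)$ and $(A,g(E),E)$ are within total variation distance $o(1)$. They take $e^{O(k)}$ values, so the corresponding entropies differ by $o(k)$. Therefore,
$$H(\tilde E\mid A,G)\ge H(E\mid A)-H(g(E))-o(k)\ge pk\big(h(\delta)-t\big)-o(k).$$
By (a) and Fano's inequality, we also have $H(\tilde E\mid G,A',\tilde E_{\setminus A'})=o(k)$. Thus, for large $k$, the juxtaposition of all the kernels $K^j$ has the required properties. ∎

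### D.4 Single Masks

*Proof of Theorem 5.2.* A *substitution* replaces a uniformly random position of the body with a uniformly random letter. Let the script consist of $T:=\lceil b/\sqrt m\rceil$ independent substitutions. Starting from $X_0:=X$, we define words $X_1,\dots,X_{T+m^2}$.

- For $t<T$, let $D_t$ be the body. We obtain $X_{t+1}$ from $X_t$ by a fresh substitution.
- For $t=T+j-1$, where $1\le j\le m^2$, let $D_t$ be the $j$-th cell. We change a uniformly random position of $D_t$ so that the cell takes its value in $\mathrm{Enc}(s_2,\dots,s_{m+1})$.

The last word has the distribution of $Y$. The source is $X_\tau$, where $\tau\in\{0,\dots,T+m^2-1\}$ is independent of everything else and
$$\Pr[\tau=t]:=\frac1{\Lambda|D_t|},\qquad\Lambda:=\frac Tb+\frac1m.$$
In particular, $\Pr[\tau\ge T]=1/(m\Lambda)\le m^{-1/2}$.

*The lower bound.* The quantity $n\ell_W(\alpha)$ is a sum of non-negative terms, one for each position. We keep the positions in $D_t$ and apply (3) to the step from $X_t$ to $X_{t+1}$. This gives
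$$\frac n{|D_t|}\mathcal L_W(X_t)\ge\mathbf 1[t<T]\log q+\mathbb E\log W(X_{t+1})-\mathbb E\log W(X_t).$$
When we sum over $t$, the expectations telescope. By Proposition D.1, $n\Lambda\,\mathcal L_W(X_\tau)\ge T\log q-o(1)$. Since $n\Lambda=(1+o(1))T$, the loss is at least $\log q-o(1)$.

*The unidirectional model.* Let $\psi$ predict the header uniformly. At position $i$ of the body, let it predict the $i$-th letter of the centre with probability $1-1/m$, and a uniform letter otherwise. Every letter costs at most $\log(qm)$, and a body letter that agrees with the centre costs $O(1/m)$.

For $t<T$, the header of $X_t$ still encodes $s_1,\dots,s_m$. Its $i$-th body letter can differ from the centre in only two ways. Either all of $\sigma_{s_1},\dots,\sigma_{s_m}$ miss position $i$, or this position is hit by $\sigma_{s_{m+1}}$ or by one of the $t$ later substitutions.

By pseudorandomness, each $\sigma_{s_j}$ hits it with probability between $\frac13m^{-1/2}$ and $2m^{-1/2}$ for large $n$. Hence, a disagreement has probability at most $e^{-\sqrt m/3}+O(m^{-1/2})$. The header occupies at most a $1/m$ fraction of the positions. Including the case $\tau\ge T$, the loss is $O(m^{-1/2}\log m)=o(1)$. ∎

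### D.5 Normalised Models

*Proof of Theorem 5.3.* For $p=0$, the claim follows from Theorem 5.2 and (2). For $p>0$, let $X$ consist of $\mathrm{Enc}(s_1,\dots,s_m)$ followed by a pseudorandom body generated from $s_1$. The model $\psi$ from Appendix D.4, with the generated body as its centre, has loss $o(1)$.

Let $\phi$ be efficient and induced by $W$, and let $M_0$ be the part of $M$ in the header. The function
$$R_M(\alpha):=\frac{\phi_M(\alpha)}{\phi_{M_0}(\alpha)}=\frac{W([\alpha]_{M_0})}{W([\alpha]_M)}$$
is efficient, is at least $\phi_M(\alpha)$, and does not depend on the letters in $M_0$. Furthermore, for fixed $\alpha_{\setminus M}$, it is a distribution over the fillings of $M\setminus M_0$. Thus, for a uniform word, the expectation of $-\log R_M$ is at least $|M\setminus M_0|\log q$.

Except with negligible probability, $M$ meets every cell. For such a mask, the remaining header letters are uniform and independent of the seeds, so $X_{\setminus M_0}$ is indistinguishable from uniform. As in Proposition D.1, the same lower bound then holds for $X$ up to a negligible term. Averaging over $M$ gives $\mathcal L_\phi(X)\ge(b/n)\log q-o(1)$. ∎

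## E The Price of Consistency

### E.1 Scoring without One-Way Functions

We use the amplification theorem of Yao (1982) in the following form. If one-way functions do not exist, then, for every polynomial-time function and polynomial $P$, some polynomial-size circuits invert the function with failure probability at most $1/P$ at infinitely many input lengths.

*Proof of Theorem 6.1.* Let $X=S(\rho)$ for a uniform $\rho\in\{0,1\}^d$, where $d\ge n$ is a polynomially bounded power of two. Let $\mathbb P$ be the distribution of $X$, $A_\alpha:=S^{-1}(\alpha)$ and $\varepsilon:=n^{-2}$. Consider the function
$$f(\rho,j,g):=\big(S(\rho),\,j,\,g,\,g(\rho)_{\le j}\big),$$
where $1\le j\le2d$ and $g\colon\{0,1\}^d\to\{0,1\}^{2d}$ is an affine map over $\mathbb F_2$. We extend $f$ to all input lengths by ignoring surplus bits. For infinitely many $n$, we obtain a polynomial-size inverter with failure probability at most $\varepsilon^2/(2d)$. Fix such a large $n$.

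Let $\pi_j(\alpha)$ be the probability, over uniform $g$ and $y\in\{0,1\}^j$, that the inverter returns a valid preimage of $(\alpha,j,g,y)$. Each element of $A_\alpha$ matches only one $y$. Hence, for all $\alpha$ and $j$,
$$2^j\pi_j(\alpha)\le|A_\alpha|.\tag{6}$$

For $\alpha$ in the support of $\mathbb P$, let $j(\alpha):=\lceil\log_2(|A_\alpha|/\varepsilon)\rceil\le2d$. Call $\alpha$ *good* if the inverter fails with probability at most $\varepsilon$ given $S(\rho)=\alpha$ and $j=j(\alpha)$. The failure probabilities conditional on the $2d$ values of $j$ sum to at most $\varepsilon^2$. By Markov's inequality, $X$ is therefore good with probability at least $1-\varepsilon$.

For $j=j(\alpha)$, an element of $A_\alpha$ shares its $j$ hash bits with another one with probability at most $|A_\alpha|2^{-j}\le\varepsilon$. Counting the elements that do not collide and on whose image the inverter succeeds, we obtain, for good $\alpha$,
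$$2^{j(\alpha)}\pi_{j(\alpha)}(\alpha)\ge(1-2\varepsilon)|A_\alpha|.\tag{7}$$

By Hoeffding's inequality and a union bound, polynomially many fixed samples of $(g,y)$ give estimates $\hat\pi_j(\alpha)$ that are within $\varepsilon^2$ of $\pi_j(\alpha)$ for all $\alpha$ and $j$. We define the efficient scorer
$$W(\alpha):=\max\Big(\varepsilon q^{-n},\ \max_j2^{j-d}\big(\hat\pi_j(\alpha)-\varepsilon^2\big)\Big).$$
By (6), $W\le\mathbb P+\varepsilon q^{-n}$, so $W(\Sigma^n)\le1+\varepsilon$. By (7) and $2^{j(\alpha)}<2|A_\alpha|/\varepsilon$, we have $W(\alpha)\ge(1-6\varepsilon)\mathbb P(\alpha)$ for good $\alpha$. Finally,
$$r\big(\mathcal L_W(X)-\mathcal L^*(X)\big)=\mathbb E\log\frac{W([X]_M)}{\mathbb P([X]_M)}+\mathbb E\log\frac{\mathbb P(X)}{W(X)}.$$
The first term is at most $\log(1+\varepsilon)$ by Jensen's inequality. The second is at most $-\log(1-6\varepsilon)+\varepsilon\log(q^n/\varepsilon)$. Both bounds are $o(1)$, and the left-hand side is non-negative by (1). At the remaining lengths, we take $W$ constant. ∎

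### E.2 Proof of the Main Theorem

*Proof of Theorem 2.1.* First, suppose that one-way functions do not exist. Theorem 6.1, inequality (1) and the constant scorer give $F_p(u)\le\min(u,\log q)$. Conversely, consider independent letters with positive dyadic probabilities and entropy slightly below $\min(u,\log q)$. Their true conditionals are efficient, and by (1) no scorer has a smaller loss. This proves equality.

Now, suppose that one-way functions exist. If $p=0$, then $\kappa_0(\theta)=\log q$ for all $\theta$, and the claim follows from Theorem 5.2 and the constant scorer. Let $p>0$. The upper bound is Theorem 4.1. For the lower bound, we define, for $t>0$,
$$\Gamma(t):=\sup\{v(K)\mid K\text{ is a kernel with }u(K)<t\}.$$
By Theorem 5.1, $F_p(u)\ge\Gamma(u)$.

The function $\Gamma$ is bounded and non-decreasing, and it is concave by juxtaposition. Hence, there are $\theta\ge0$ and $c$ such that $\Gamma(t)\le\theta t+c$ for all $t>0$, with equality at $t=u$. Letting $t$ decrease to $u(K)$ shows that every kernel satisfies
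$$v(K)\le\theta\,u(K)+c.$$

If $\theta\le1$, then Proposition 5.1(i) gives $c\ge\kappa_p(\theta)$, so $\Gamma(u)\ge\theta u+\kappa_p(\theta)$. If $\theta>1$, then Proposition 5.1(ii) gives $c\ge\kappa_p(1)$, so $\Gamma(u)\ge u+\kappa_p(1)$. In both cases,
$$F_p(u)\ge\min_{0\le\theta\le1}\big(\theta u+\kappa_p(\theta)\big).\qquad∎$$
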